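# On the Number of States Needed to Approximate Bounded Length Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic finite automaton (PFA) with enough states can induce any distribution over strings of length at most $L$. We ask how many states are needed, over $q$ letters, when an $L_1$-error $\varepsilon$ is allowed. Guttman, Vishwanathan and Williamson gave a lower bound of $q^{L/2-1}$ states for errors below $1/2$. In the first part of the paper we prove counting inequalities for an auxiliary model, the tagged automaton. In the second part we use them to determine the number of states asymptotically, leading constant included, for every alphabet and every $\varepsilon\le1$. For larger errors the number has order $(2-\varepsilon)q^{L/2}$, and for distributions of expected length at most $L$ it has order $q^{L/\varepsilon}/L$.

## 1 Introduction

Probabilistic finite automata are a standard way of describing distributions over strings (Vidal et al., 2005). A basic measure of their power is the distance between the distributions induced by $n$-state PFAs and the class of all distributions of length at most $L$. Guttman, Vishwanathan and Williamson (henceforth GVW) studied this distance through an extension of the Myhill-Nerode theorem. Their Theorem 3 states that an error below $1/2$ can require more than $q^{L/2-1}$ states. Their upper bound has order $q^L$, and they point out the gap.

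At zero error the gap is closed by known results on nondeterministic automata. Joining a prefix tree to a suffix tree represents any language of length at most $L$ with $O(q^{L/2})$ states, and palindromes show that this is optimal (Glaister and Shallit, 1996; Gruber and Holzer, 2007; Duarte et al., 2024). Both arguments carry over to PFAs, so we claim neither the order $q^{L/2}$ nor the case $\varepsilon=0$ as new. We know of no earlier result giving the sharp dependence on the error.

In Section 3 we bound the probability that an automaton can deliver when each string needs transitions of its own. The argument treats all positions of the string together, whereas the convex hull argument of GVW looks at a single position.

In Section 4 we transfer these bounds to arbitrary PFAs, cyclic ones included, and match them by a construction. The main result is Theorem 2. For example, at error $1/2$ and even $L$ the number of states is asymptotic to $(1+5q/8)\,q^{L/2}/(q-1)$, which exceeds the bound of GVW by a factor greater than $5q/8$. With $q^{L/2-1}$ states, the worst-case error is at least $3/2-o(1)$. For bounded expected length, we raise their exponent $\lfloor (L-1)/(8\varepsilon)\rfloor$ to the optimal $L/\varepsilon$.

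## 2 Preliminaries and Notation

Fix an alphabet $\Sigma$ of size $q\ge2$. Unless stated otherwise, implied constants depend only on $q$. We write

$$\tau=\frac{q^{L/2}}{q-1},\qquad \eta=q^{-L/300},$$

and we may assume throughout that $L$ is large.

**Definition 1.** A PFA $\mathcal A$ consists of a finite set of states, an initial distribution, probabilities for the transitions $(s,\sigma,s')$, and stopping probabilities. At each state the outgoing and stopping probabilities sum to one. A *run* is a path of positive probability that ends by stopping. We assume that $\mathcal A$ stops almost surely, and write $D_{\mathcal A}$ for the distribution of the string spelled.

We use a standard normalization.

**Lemma 1.** *Suppose an automaton with nonnegative weights assigns weights $\widehat D(w)$ to strings, with total $Z\in(0,1]$. Then $\widehat D/Z\ge\widehat D$ is induced by a PFA on a subgraph of that automaton, which stops almost surely from every state.*

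*Proof.* Delete the states that lie on no accepting path of positive weight. The total weight $z_s$ of the accepting paths from $s$ is then positive and finite. Multiply initial weights by $z_s/Z$, transition weights by $z_{s'}/z_s$, and final weights by $1/z_s$. ■

### 2.1 Distance and Overlap

The *overlap* of two distributions is $\operatorname{ov}(D,D')=\sum_w\min\{D(w),D'(w)\}=1-\frac12\|D-D'\|_1$.

**Definition 2.** $N(L,\varepsilon)$ is the least $n$ such that every distribution on $\Sigma^{\le L}$ is within $L_1$-distance $\varepsilon$ of $D_{\mathcal A}$ for some PFA $\mathcal A$ with at most $n$ states.

### 2.2 Two Weight Functions

On $[0,1]$ define

$$\varphi(x)=\max\Big\{0,\frac32-\frac1{2x}\Big\},\qquad 
\psi(x)=\begin{cases}\dfrac{x}{2(1-x)}&x\le1/2,\\[2mm] \varphi(x)&x\ge1/2,\end{cases}$$

with $\varphi(0)=0$. Both functions are nondecreasing, $\varphi\le\psi$, and $\psi(x)+\psi(1-x)=1$. The next lemma makes $\psi$ a dual feasible function in the sense of bin packing (Fekete and Schepers, 2001).

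**Lemma 2.** *If $x_i\ge0$ and $\sum_i x_i\le1$, then $\sum_i\psi(x_i)\le\psi(\sum_i x_i)$.*

*Proof.* It suffices to show that $\psi(x)+\psi(y)+\psi(z)\le1$ when $x+y+z=1$. If all three are at most $1/2$, use $\psi(t)\le t$. If $x>1/2$, convexity on $[0,1/2]$ gives $\psi(y)+\psi(z)\le\psi(y+z)=1-\psi(x)$. ■

## 3 Counting the States of a Tagged Automaton

We first define the auxiliary model. Put $M=\lfloor L/4\rfloor$.

**Definition 3.** A *tagged automaton* differs from a PFA in two ways. The probabilities at a state may sum to less than one, the process aborting with the remaining probability. Also, some transitions carry a *tag* $w\in\Sigma^L$, with parallel transitions allowed. Untagged transitions are *plain*. A run is *good* if it uses exactly one tagged transition and spells the tag of that transition. We require:

- **(T1)** For each $w$, the good runs spelling $w$ have total probability at most $q^{-L}$.
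- **(T2)** Every good run has at least $M$ transitions on each side of its tagged transition.
- **(T3)** The initial plain part of the process has finite expected length.

Let $\omega$ be the probability of a good run, and put $\Phi=(3\omega-1)/2$. Let $W$ be the probability of a run with no tagged transition. We also use the following notation.

- $h(u,s)$ is the probability of spelling $u$ by plain transitions and arriving at $s$. We put $h_s=\sum_u h(u,s)$ and, when $h_s>0$, $\mu_s(u)=h(u,s)/h_s$.
- $\mu^0_s(u)$ is the part of $\mu_s(u)$ that comes from first visits to $s$.
- $\beta_s(v)$ is the probability, starting at $s$, of spelling $v$ by plain transitions and stopping. We put $b_s=\sum_v\beta_s(v)$ and $\Gamma(v)=\max_s\varphi(\beta_s(v))$.
- $y(u,s)$ is the probability, starting at $s$, of spelling some $v$ and stopping, having used exactly one tagged transition, whose tag is $uv$.

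A path counted by $y(u,s)$ determines $u$, and $\beta_s(\sigma v)\le\max_{s'}\beta_{s'}(v)$. Hence

$$\sum_u y(u,s)\le1-b_s,\qquad \Gamma(\sigma v)\le\Gamma(v).\tag{1}$$

Finally, set

$$A=\frac1\tau\sum_s\psi(1-b_s),\qquad B=\frac1\tau\sum_s\psi(b_s),\qquad B_\ell=\frac1\tau\sum_s\sum_{|v|\ge\ell}\psi(\beta_s(v)).$$

For an automaton with $n$ states, $A+B=n/\tau$.

**Theorem 1.** *Every tagged automaton with $n\le3q\tau$ states satisfies:*

1. $q\Phi\le AB+O(\eta)$.
2. $q\Phi\le A\min\{1,B-B_{L/2}\}+B_{L/2}+O(\eta)$, *if $L$ is even.*
3. $2\sqrt{q-1}\,\omega\le n/\tau+O(\eta)$.

To prove the theorem we divide $\Phi$ among the states and bound each state's share in two ways.

### 3.1 The Share of a State

For states $s,s'$ with $h_s>0$, a string $m$, and $w\in\Sigma^L$, let

$$E=E(s,m,s';w)=\sum_{(u,v):\,umv=w}\mu_s(u)\beta_{s'}(v).$$

Call $v$ a *tail* of this quadruple if its term is positive. Write $x_v$ for that term divided by $E$, and $z_v=\beta_{s'}(v)$. Distinct tails have distinct prefixes $u$, so for $E>0$,

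$$\frac1E\ge\sum_v\frac{x_v}{z_v},\qquad\text{and therefore}\qquad\varphi(E)\le\sum_v x_v\varphi(z_v).\tag{2}$$

An *$(i,j)$-bridge* $C$ is a path made of $i$ plain transitions, one tagged transition, and $j$ plain transitions, starting at a state $s$ with $h_s>0$. Let $p_C$ be the product of its transition probabilities. Its first state, spelling, last state and tag form a quadruple, whose value we call $E_C$. The good runs containing $C$ have probability $g_C=h_sp_CE_C$.

Let $\mathcal B_i$ be the set of $(i,0)$-bridges. For $0\le i<M$ we have $\sum_{\mathcal B_i}g_C=\omega$. Considering the first tagged transition of the process gives $\sum_{\mathcal B_i}h_sp_C\le1-W$. Thus

$$\Phi+W/2\le\sum_{C\in\mathcal B_i}g_C\,\varphi(E_C).\tag{3}$$

Fix $\ell=\infty$, or $\ell=L/2$ with $L$ even. A string is *long* if its length is at least $\ell$, and *short* otherwise. Summing over the tails of $C$, define

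$$d_0(C)=\sum_{|v|\ge\ell}\psi(z_v),\qquad d_j(C)=\sum_{|v|\ge\ell+j}x_v\quad(j\ge1).$$

These deductions vanish when $\ell=\infty$. Put $r_j(C)=\max\{0,\varphi(E_C)-d_j(C)\}$ and $\theta_i=(1-1/q)q^{-i}$. The *share* of $s$ is

$$T(s)=\sum_{0\le i,j<M}\theta_i\theta_j\sum_{C\in\mathcal B_i\text{ starting at }s}g_C\,r_j(C).$$

We will compare it with

$$\Lambda=\theta_0^2q^{1-L}\big(\tau(B-B_\ell)+1\big)=\frac{B-B_\ell+1/\tau}{q\tau}.$$

We need two technical lemmas, proved in Appendices B and C. The first bounds the deductions, and the second controls repeated visits to a state.

**Lemma 3.** *For $\ell=L/2$ and each $i<M$,*
$$\sum_{C\in\mathcal B_i}g_C\sum_{j\ge0}\theta_j\min\{\varphi(E_C),d_j(C)\}\le B_\ell/q.$$

**Lemma 4.** *Let $\nu$ be a distribution on $\Sigma^*$. Let $c$ range over disjoint sets of pairs $(u,v)$, with $|u|+|v|$ constant on each set. Put $P_c=(\mu_s\times\nu)(c)$ and $P^0_c=(\mu^0_s\times\nu)(c)$. Then $P_c>1/3$ implies $P^0_c>0$, and*
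$$\sum_{c:\,P_c>1/3}\frac{3P_c-1}{2P^0_c}\le1.$$

### 3.2 Two Bounds on a Share

**Lemma 5.** *$T(s)\le\Lambda$ for every state $s$.*

*Proof.* For a quadruple $(s,m,s';w)$, let $E^0$ be $E$ with $\mu^0_s$ in place of $\mu_s$. Let $E^{\rm long}$ be the part of $E$ coming from long tails, and set

$$\operatorname{val}=\frac{3E-1}{2}-\min\Big\{E\sum_{\text{long tails }v}\psi(z_v),\ E^{\rm long}\Big\}.$$

Fix $s'$ and one word $m_k\in\Sigma^k$ for each $k\ge1$. Call a quadruple $(s,m_k,s';w)$ *active* if $\operatorname{val}>0$. We claim that active quadruples have $E^0>0$ and that

$$\sum_{\text{active}}\frac{\operatorname{val}}{E^0}\le\psi(b_{s'})-\sum_{v\text{ long}}\psi(\beta_{s'}(v)).\tag{4}$$

Say that an active quadruple is of the *first kind* if the first term attains the minimum. Let $U$ consist of all short strings and all tails of quadruples of the first kind, and let $a=\beta_{s'}(U)$. Let $E^{\rm out}$ be the part of $E$ coming from tails outside $U$, and put $Y=(3E-1)/2-E^{\rm out}$. Every active quadruple has $Y\ge\operatorname{val}>0$. For the first kind, $\operatorname{val}=Y-E\sum_{\text{long tails}}\psi(z_v)$.

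If $a=0$ then $Y\le0$, so nothing is active and Lemma 2 gives (4). Otherwise let $\nu$ be $\beta_{s'}$ conditioned on $U$. The sets $c=\{(u,v):um_kv=w\}$ satisfy the hypothesis of Lemma 4, and

$$E=aP_c+E^{\rm out},\qquad E^0\ge aP_c^0.$$

The prefixes paired with tails in $U$ have $\mu_s$-mass at least $P_c$, and each tail outside $U$ has $z_v\le1-a$. So $E^{\rm out}\le(1-a)(1-P_c)$. Using $P_c\ge(3P_c-1)/2$, an active quadruple satisfies

$$0<2Y\le a(3P_c-1)-(1-a)P_c\le(3P_c-1)\frac{3a-1}{2}.$$

This forces $P_c>1/3$ and $a>1/3$. It follows that $E^0>0$ and $Y/E^0\le\varphi(a)(3P_c-1)/(2P_c^0)$. By Lemma 4 and $E\ge E^0$, the left side of (4) is at most

$$\varphi(a)-\sum_{v\in U\text{ long}}\psi(\beta_{s'}(v)).$$

Lemma 2 gives $\psi(a)+\sum_{v\notin U}\psi(\beta_{s'}(v))\le\psi(b_{s'})$, which proves (4).

Now take $i,j<M$ and $C\in\mathcal B_i$ starting at $s$, with $r_j(C)>0$. Let $C'$ range over the $(i,j)$-bridges extending $C$. Then $\sum p_{C'}\le p_C$. By (T2), $\sum p_{C'}E_{C'}=p_CE_C$, and for $j\ge1$ also $\sum p_{C'}E^{\rm long}_{C'}=p_CE_Cd_j(C)$. Hence

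$$g_Cr_j(C)\le\sum_{C'}h_sp_{C'}\operatorname{val}_{C'}.$$

The number $h_sp_{C'}E^0_{C'}$ is the probability of the good runs that follow $C'$ from their first visit to $s$. By (T1), these numbers sum to at most $q^{-L}$ over all bridges from $s$ of a given length $k$ and a given tag $w$. Since $\theta_i\theta_j=\theta_0^2q^{1-k}$ for $k=i+j+1$, we obtain

$$T(s)\le\theta_0^2q^{1-L}\sum_{s'}\ \sum_kq^{-k}\sum_{m\in\Sigma^k}\ \sum_{w:\,\operatorname{val}>0}\frac{\operatorname{val}}{E^0}.$$

For each $s'$, the inner sum is the average of the left side of (4) over uniformly random words $m_k$. Summing (4) over $s'$ completes the proof. ■

The second bound shows that if a state with large $b_s$ has a large share, then probability is wasted on runs with no tagged transition.

**Lemma 6.** *There are numbers $\widehat h_s\ge0$ with $\sum_s b_s\widehat h_s\le W$ and $T(s)^2\le\Lambda(1-b_s)\widehat h_s$.*

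*Proof.* For a good run $R$, let $v_R$ be the longest short suffix of the string spelled after the tagged transition. Write $u\prec R$ if $u$ is a prefix of the string spelled before that transition. In that case put $k(u,R)=L-1-|u|-|v_R|\ge0$.

By (2), $r_j(C)\le\sum_{|v|<\ell+j}x_v\varphi(z_v)$. A tail $v$ therefore receives total weight at most $\sum_{j>|v|-\ell}\theta_j=q^{-\max\{0,|v|-\ell+1\}}$. With (1) this gives

$$T(s)\le\theta_0\sum_{(u,R)}\Pr(R)\,\Gamma(v_R)\,q^{-k(u,R)},$$

where the sum is over the pairs $u\prec R$ such that $R$ is at $s$ after spelling $u$. Define

$$\pi(u)=\frac{\theta_0^2}{\Lambda}\sum_{R:\,u\prec R}\Pr(R)\,\Gamma(v_R)\,q^{-2k(u,R)},\qquad\widehat h_s=\sum_uh(u,s)\pi(u).$$

Over the same pairs, $\sum\Pr(R)/h(u,s)\le\sum_u y(u,s)\le1-b_s$. Cauchy-Schwarz and $\Gamma\le1$ now give $T(s)^2\le\Lambda(1-b_s)\widehat h_s$.

The quantity $\sum_sb_s\widehat h_s$ is a sum over the runs with no tagged transition. Each contributes its probability times the sum of $\pi$ over its prefixes. So it suffices to show that $\pi$ sums to at most one over the prefixes of any infinite string $\xi$.

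Fix $k$, and consider the pairs $u\prec R$ with $u$ a prefix of $\xi$ and $k(u,R)=k$. Each $R$ occurs at most once. If $R$ occurs and spells $w$, let $u'$ be the longest common prefix of $w$ and $\xi$ of length at most $L-1-k$. Write $w=u'mv'$ with $|m|=k+1$. Then $v'$ is a suffix of $v_R$, so it is short and $\Gamma(v_R)\le\Gamma(v')$.

A nonempty $v'$ arises from at most $(q-1)q^k$ strings $w$, because $u'$ is determined by its length and the first letter of $m$ must differ from the next letter of $\xi$. The empty $v'$ arises from at most $q^{k+1}$ strings. By (T1) and Lemma 2, these pairs satisfy

$$\sum\Pr(R)\Gamma(v_R)\le q^{k-L}(q-1)\Big(1+\sum_{v\text{ short}}\Gamma(v)\Big)\le q^{k-L}(q-1)\big(1+\tau(B-B_\ell)\big).$$

Multiplying by $\theta_0^2q^{-2k}/\Lambda$ and summing over $k\ge0$ gives at most one. ■

### 3.3 Proof of Theorem 1

For $0<c\le1$ we have $\psi(c)=\max_{0\le t\le1}\big(t-\frac{1-c}{2c}t^2\big)$. Taking $c=1-b_s$ and $t=T(s)/\Lambda$, Lemmas 5 and 6 give

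$$T(s)\le\Lambda\psi(1-b_s)+\tfrac12b_s\widehat h_s.$$

This also holds when $b_s=1$, since then $T(s)=0$. Hence $\sum_sT(s)\le\Lambda\tau A+W/2$.

Sum (3) with weights $\theta_i\theta_j$ over $i,j<M$, and write $\varphi(E_C)=r_j(C)+\min\{\varphi(E_C),d_j(C)\}$. The weights total $(1-q^{-M})^2$, and $\Phi+W/2\le1$. With Lemma 3 we get

$$q\Phi\le A(B-B_\ell)+B_\ell+O(\eta).\tag{5}$$

The choice $\ell=\infty$ proves part 1.

For part 2, fix an integer $0\le a\le L/2$. Consider two types of events:

- the first $a$ steps are plain, spell $u$ and reach $s$;
- the first tagged transition is a given one, taken after spelling a given $u$ with $|u|<a$.

These events are disjoint and cover the good runs. If an event has probability $P$ and leads to a good run with conditional probability $y$, then $\frac32Py-\frac12P\le Py\varphi(y)$. For the first type, $y=y(u,s)$ and $Py\le q^{-a}$ by (T1). For the second type, (1) bounds $\varphi(y)$ by $\Gamma$ of the last $L-a$ letters of the tag. Therefore

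$$\Phi\le q^{-a}\sum_s\sum_{|u|=a}\psi(y(u,s))+q^{a-L}\sum_{|v|=L-a}\Gamma(v).$$

Multiply by $q^a$ and sum over $a$. By (1) and Lemma 2, $q\Phi\le A+B_{L/2}+O(\eta)$. Together with (5) for $\ell=L/2$, this proves part 2.

For part 3, let $K_i=\sum_{C\in\mathcal B_i}p_C$, so that $\sum_iK_i\le\sum_s(1-b_s)$. For $i<M$, Cauchy-Schwarz and (T1) give

$$\omega^2\le K_i\sum_{C\in\mathcal B_i}g_C\,h_sE_C\le K_i\,q^{-L}\sum_{w,s,s'}\sum_{|m|=i+1}h_sE(s,m,s';w)\le K_i\,q^{i+1-L}\sum_{s'}b_{s'}.$$

The last step uses $\sum_s\sum_{|u|=a}h(u,s)\le1$ for each $a$. Dividing by $q^{i+1}$ and summing over $i$ yields $\omega^2(1-q^{-M})/(q-1)\le q^{-L}n^2/4$, as required. ■

## 4 Sharp Bounds on the Distance to Bounded Length Distributions

We can now state the main result.

**Theorem 2.** *Let $0\le\varepsilon\le1$ and $\rho=1-3\varepsilon/4$. Then*

$$\frac{N(L,\varepsilon)}{\tau}=O(\eta)+\begin{cases}1+q\rho&\text{if $L$ is even and }q\rho\ge1,\\ 2\sqrt{q\rho}&\text{otherwise.}\end{cases}$$

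For the full range of errors we obtain the order of growth.

**Theorem 3.** *For $0\le\varepsilon<2$,*

$$\sqrt{q-1}\,(2-\varepsilon)-O(\eta)\le\frac{N(L,\varepsilon)}{\tau}\le0.54\,(q+1)(2-\varepsilon)+O(\eta).$$

For each $L$, a single distribution $D^*$ on $\Sigma^L$ witnesses all of these lower bounds. Theorem 3 also settles the case of bounded expected length, as shown in Appendix A.

**Corollary 1.** *Fix $0<\varepsilon<2$. The number of PFA states needed to approximate every distribution of expected length at most $L$ within $\varepsilon$ is $\Theta(q^{L/\varepsilon}/L)$, with constants depending on $q$ and $\varepsilon$.*

We begin with the upper bounds. They use a prefix tree joined to a suffix tree, with two economies: some strings are dropped, and the probability freed in this way pays for merging prefixes.

*Proof.* (**Upper bounds in Theorems 2 and 3**) Put $\omega=1-\varepsilon/2$ and $k=\lfloor1/\omega\rfloor$, and define

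$$m_1=(k+1)\omega-1,\qquad m_2=1-k\omega,\qquad\rho=\frac{m_1}{k}+\frac{m_2}{k+1}=\frac{(2k+1)\omega-1}{k(k+1)}.$$

Then $m_1+m_2=\omega$ and $km_1+(k+1)m_2=1$. Cauchy-Schwarz gives $\rho\ge\omega^2$, and $x-1\le x^2/4$ gives $\rho\le\frac98\omega^2$. Also $\rho\le1$, and $\rho=1-3\varepsilon/4$ when $\varepsilon\le1$.

Let $r=\lfloor L/4\rfloor$, $a=\lfloor L/2\rfloor$ and $\lambda\in[\omega,1]$. Strings shorter than $r$ can be generated exactly by a separate tree with $O(q^r)$ states. So assume that the target $D$ gives them no mass.

Keep the strings whose last $r$ letters form one of the $\lceil\lambda q^r\rceil$ most probable endings. They have mass at least $\lambda$. Rank the beginnings in $\Sigma^r$ by decreasing kept mass. Divide the first $\lceil q^rm_1/\lambda\rceil$ beginnings into groups of size at most $k$. Divide the following ones, up to rank $\lceil q^r\omega/\lambda\rceil$, into groups of size at most $k+1$. This takes at most $q^r\rho/\lambda+O(1)$ groups.

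The first batch has kept mass at least $m_1$, and the two batches together have at least $\omega$. Choose a measure $D'\le D$ of mass $\omega$ on their kept strings, with at least $m_1$ on the first batch. For $u$ in a group $G$, define

$$\widehat D(ux)=\sum_{u'\in G}D'(u'x),$$

and let $\widehat D$ vanish elsewhere. Then $\widehat D\ge D'$, and its mass is at most $km_1+(k+1)m_2=1$.

We realize $\widehat D$ by a weighted automaton.

- Its prefix states are the strings in $\Sigma^{<r}$ and the pairs $(G,x)$ with $|x|\le a-r$. They record the input deterministically, with weight one. The state $(G,x)$ has final weight $\widehat D(ux)$, for any $u\in G$.
- Its suffix states are the strings $v$ with $|v|\le L-1-a$ that are shorter than $r$ or have a kept ending. From $v$ the automaton spells $v$ and stops, with weight one.
- For $|x|=a-r$, the transition from $(G,x)$ to $v$ on $\sigma$ has weight $\widehat D(ux\sigma v)$.

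By Lemma 1 we obtain a PFA whose overlap with $D$ is at least $\omega$. Its number of states is at most

$$\frac{(\rho/\lambda)q^{a+1}+\lambda q^{L-a}}{q-1}+O(q^{L/4}).$$

For Theorem 2, take $\lambda=\sqrt\rho$ when $L$ is odd and $\lambda=\min\{1,\sqrt{q\rho}\}$ when $L$ is even. For Theorem 3, take $\lambda=\sqrt\rho$ in both cases. The main term is then at most $(q+1)\sqrt\rho\,\tau\le0.54(q+1)(2-\varepsilon)\tau$. ■

### 4.1 Reduction from PFAs to Tagged Automata

The target $D^*$ will be uniform on a sparse random set. Sets without large product subsets are a familiar source of monotone lower bounds (Gashkov and Sergeev, 2012). Here sparseness forces almost every string that is generated to use transitions of its own.

**Lemma 7.** *There is a set $S\subseteq\Sigma^L$, with uniform distribution $D^*$, that has the following property. For every PFA $\mathcal A$ with $n\le2q\tau$ states, some tagged automaton with at most $n+O(\eta\tau)$ states has $\omega\ge\operatorname{ov}(D^*,D_{\mathcal A})-O(\eta)$.*

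*Proof.* Set $K=\lceil q^{L/200}\rceil$, $t_0=\lfloor L/2-3\log_qK\rfloor\ge M$ and $\delta=K^{-17}$. Note that $L^3/K=O(\eta)$.

*Step 1: skeletons.* A *skeleton* consists of:

- at most $3q\tau$ numbered states, some of them marked as *core* states;
- for each state $s$, sets $H_s,V_s\subseteq\Sigma^{\le L}$ of size at most $K^2$;
- numbers $\kappa_s$, $\tilde h(u,s)$ for $u\in H_s$, and $\tilde\beta_s(v)$ for $v\in V_s$, all multiples of $q^{-3L}$ in $[0,1]$.

There are $\exp(O(\tau K^2L))$ skeletons.

In a given skeleton, a string is *popular* if it lies in more than $K^6$ of the sets $H_s$ or in more than $K^6$ of the sets $V_s$. There are $O(\tau K^{-4})$ popular strings. For a triple $e=(s,\sigma,s')$ with $s,s'$ core, let $R_e$ be the set of strings $u\sigma v\in\Sigma^L$ with $u\in H_s$ and $v\in V_{s'}$ both unpopular. Call $e$ *internal* if either of the following holds:

- $u\in H_s$ and $u\sigma\in H_{s'}$ for some unpopular $u\sigma$;
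- $\sigma v\in V_s$ and $v\in V_{s'}$ for some unpopular $v$.

There are $O(\tau K^8)$ internal triples. Call $w\in\Sigma^L$ *exceptional* if any of the following holds:

- it has a popular prefix or suffix of length at least $t_0$;
- its prefix of length $L-t_0$ lies in some $H_s$, or its suffix of that length lies in some $V_s$;
- it lies in $R_e$ for an internal $e$.

The fraction of exceptional strings is

$$O\big(\tau K^{-4}q^{-t_0}+\tau K^2q^{t_0-L}+\tau K^{12}q^{-L}\big)=O(1/K).$$

Two distinct strings are *neighbours* if they lie in a common $R_e$. A string lies in at most $LK^{12}$ sets $R_e$, so it has at most $LK^{16}$ neighbours.

Put $g_e(w)=\sum\tilde h(u,s)\tilde\beta_{s'}(v)$, summed over $w=u\sigma v$ with $u\in H_s$ and $v\in V_{s'}$. Consider the linear program

$$\max\sum_{e,w}z_{e,w}g_e(w)\quad\text{subject to}\quad z\ge0,\quad\sum_ez_{e,w}g_e(w)\le q^{-L},\quad\sum_{e\text{ from }s}\sum_wz_{e,w}\le\kappa_s,$$

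where $w$ ranges over all of $\Sigma^L$. By duality there are $F(w)\in[0,1]$ and $\pi_s\ge0$ such that the optimum $\Omega$ satisfies

$$\Omega=q^{-L}\sum_wF(w)+\sum_s\pi_s\kappa_s,\qquad(1-F(w))g_e(w)\le\pi_s\quad\text{for $e$ from $s$}.\tag{6}$$

Fix one such dual solution for each skeleton.

*Step 2: the set $S$.* Include each string of $\Sigma^L$ independently with probability $\delta$. For a fixed skeleton, consider four quantities: $|S|$, $\sum_{w\in S}F(w)$, the number of exceptional members of $S$, and the number of members with a neighbour in $S$. The last has mean at most $\delta q^LL/K$. Changing one membership changes each quantity by at most $LK^{16}+1$.

The bounded differences inequality (McDiarmid, 1989) concerns a function of $m$ independent variables, each of which affects its value by at most $c$. Such a function deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(mc^2))$. For $t=\delta q^L/K$ this is at most $2\exp(-q^L/(2L^2K^{68}))$. Since $L^3K^{70}=o(q^{L/2})$, a union bound shows that with probability $1-o(1)$:

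**(S1)** For every skeleton, only an $O(L/K)$ fraction of $S$ is exceptional or has a neighbour in $S$. Moreover, the means of $F$ over $S$ and over $\Sigma^L$ differ by $O(1/K)$.

Next take $X\subseteq\Sigma^t$ and $Y\subseteq\Sigma^{L-t}$ of size at most $K$. The probability that $|XY\cap S|\ge LK$ is at most $(K^2\delta)^{LK}$. There are at most $(L+1)(q^L+1)^{2K}$ choices of $t,X,Y$, so with probability $1-o(1)$ this never happens. A measure of mass at most one with atoms at most $1/K$ is a convex combination of measures $1_X/K$ with $|X|\le K$. Hence:

**(S2)** For any two such measures $\mu$ on $\Sigma^t$ and $\nu$ on $\Sigma^{L-t}$, we have $\sum_{uv\in S}\mu(u)\nu(v)\le L/K$.

Fix a nonempty $S$ satisfying (S1) and (S2).

*Step 3: framing the automaton.* Let $\mathcal A$ be given. We may assume that its overlap with $D^*$ is positive. Write $f(u,s)$ for the probability of spelling $u$ and reaching $s$, and $\nu_s$ for the distribution generated from $s$. Call the states of $\mathcal A$ core states.

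Add a full prefix tree and a full suffix tree, each on $\Sigma^{<t_0}$ and with weights one. Join each prefix leaf $u$ to each core state $s$ on $\sigma$ with weight $f(u\sigma,s)$. Join each core state $s$ to each suffix leaf $v$ on $\sigma$ with weight $\nu_s(\sigma v)$. Make the prefix root the only initial state and the suffix root the only final state.

Strings of length at least $2t_0$ keep their weights, and the others get weight zero. Normalizing by Lemma 1 therefore does not decrease the overlap. We have added $O(\tau/K^3)$ states. From now on $\mathcal A$, $f$ and $\nu_s$ refer to the new automaton.

*Step 4: the shape of a typical run.* Let $f_s=\sum_{|u|\le L}f(u,s)$, so that $\sum_sf_s\le L+1$. Within $\Sigma^{\le L}$ define

$$H_s=\{u:f(u,s)\ge f_s/K^2>0\},\qquad V_s=\{v:\nu_s(v)\ge K^{-2}\}.$$

Consider a run $s_0,\dots,s_L$ spelling $w\in S$. Write $w=u_tv_t$ with $|u_t|=t$, and put $a_t=f(u_t,s_t)/f_{s_t}$ and $a'_t=\nu_{s_t}(v_t)$. We discard three kinds of runs.

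1. Both $a_t$ and $a'_t$ are below $1/K$ for some $t$. For fixed $t$, (S2) bounds their probability by $\sum_sf_sL/K$.
2. We have $a_t\ge1/K$ and $a_{t'}<K^{-2}$ for some $t'<t$. Fix the two times and the path between them. At most $K$ prefixes $u_{t'}$ give $a_t\ge1/K$. Summing over the paths, the probability for these two times is at most $\sum_sK\cdot f_s/K^2$.
3. We have $a'_t\ge1/K$ and $a'_{t'}<K^{-2}$ for some $t'>t$. Given the run up to time $t'$, at most $K$ suffixes $v_{t'}$ give $a'_t\ge1/K$. The probability for these two times is at most $1/K$.

The total probability discarded is $O(L^3/K)$.

Take a remaining run whose string $w$ is not exceptional and has no neighbour in $S$. Then $a'_{t_0}<1/K$. Also $a_{L-t_0}<1/K$, so $a'_{L-t_0}\ge1/K$. Hence some $t\in(t_0,L-t_0]$ has $a'_{t-1}<1/K\le a'_t$, and so $a_{t-1}\ge1/K$.

It follows that $u_{t'}\in H_{s_{t'}}$ for all $t'<t$, and $v_{t'}\in V_{s_{t'}}$ for all $t'\ge t$. So every step between core states, other than step $t$, uses an internal transition. The transition $e$ at step $t$ has $w\in R_e$. Therefore $e$ is not internal, and $R_e\cap S=\{w\}$.

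Let $\mathcal C$ be the set of non-internal transitions between core states with $|R_e\cap S|=1$, and let $w_e$ be that one string. We have shown that the run uses exactly one transition $e\in\mathcal C$, and that it spells $w_e$.

*Step 5: tagging.* Define $h$ and $\beta$ as in Section 3, regarding the transitions outside $\mathcal C$ as plain. Round $h$, $\beta$ and the probabilities $p_e$ for $e\in\mathcal C$ down to multiples of $q^{-3L}$, obtaining $\tilde h,\tilde\beta,\tilde p_e$. Put $\kappa_s=\sum_{e\in\mathcal C\text{ from }s}\tilde p_e$. This completes a skeleton.

Let $m(w)=\sum_{e\in\mathcal C:\,w_e=w}\tilde p_eg_e(w)$. Rounding loses $O(\tau^2Lq^{-3L})$ in total. Step 4, (S1) and (6) give

$$\begin{aligned}\operatorname{ov}(D^*,D_{\mathcal A})&\le\sum_{w\in S}\min\{1/|S|,\,m(w)\}+O(\eta)\\&\le\sum_{w\in S}\Big(\frac{F(w)}{|S|}+(1-F(w))m(w)\Big)+O(\eta)\ \le\ \Omega+O(\eta).\end{aligned}$$

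Take an optimal solution $z$ of the linear program. Delete $\mathcal C$, and for each $(e,w)$ insert a copy of $e$ with tag $w$ and probability $z_{e,w}$. The probabilities at each state still sum to at most one.

The probability of the good runs spelling $w$ is a linear function of $(z_{e,w})_e$ alone, and it is at least $\sum_ez_{e,w}g_e(w)$. Scale these variables down until it equals the original value of that sum. Then (T1) holds and $\omega=\Omega$. Condition (T2) holds because tagged transitions join core states, and (T3) is inherited from $\mathcal A$. ■

### 4.2 Lower Bounds for Arbitrary PFAs

*Proof.* (**Lower bounds in Theorems 2 and 3**) Let an $n$-state PFA be within $\varepsilon$ of $D^*$. If $n>2q\tau$ there is nothing to prove. Otherwise Lemma 7 gives a tagged automaton with

$$x:=A+B\le n/\tau+O(\eta),\qquad\omega\ge1-\varepsilon/2-O(\eta).$$

Part 3 of Theorem 1 proves the lower bound in Theorem 3.

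Now let $\varepsilon\le1$. Then $\Phi\ge\rho-O(\eta)$ and $\rho\ge1/4$. Part 1 and $AB\le x^2/4$ give $x\ge2\sqrt{q\rho}-O(\eta)$.

Suppose in addition that $L$ is even and $q\rho\ge1$, so that $x\ge2-O(\eta)$. If $A<1$, then

$$AB-(x-1)=(1-A)(1+A-x)\le O(\eta),$$

and part 1 gives $q\rho\le x-1+O(\eta)$. If $A\ge1$, put $t=\min\{1,B-B_{L/2}\}$. Then $At\le A+t-1$, so part 2 gives the same bound. In both cases $x\ge1+q\rho-O(\eta)$. ■

## 5 Discussion and Conclusion

Theorem 2 determines the asymptotic worst-case trade-off between states and error for all $L_1$-errors up to $1$. The lower bound relies on the recursive structure of the suffix distributions, which GVW suggested as a route to a tighter result.

Our proofs do not depend on their results. This matters in two places. The converse half of their PFA characterization (their Theorem 2) tacitly assumes that the convex hull is closed under taking suffix distributions; see Denis and Esposito (2008) for the characterization with that hypothesis. Also, their Lemma 4 fails for $d=(1,0)$ and $s=(1/2,0)$. For large $L$, their lower bound follows from our Theorem 3.

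Two questions remain open. For $1<\varepsilon<2$ we have not determined the leading constant, although over two letters the constants in Theorem 3 differ by a factor of only $1.62$. In addition, $D^*$ is chosen at random, and we do not know an explicit distribution that attains Theorem 2 for $\varepsilon>0$.

## A Proof of Corollary 1

Let $J=2L/\varepsilon$. For the upper bound, condition the target on each length $j<J$ and approximate the result within $2j/J$. By Theorem 3 this takes $O\big((1-j/J+q^{-j/300})q^{j/2}\big)$ states. These numbers sum to $O(q^{J/2}/J)$. For all lengths $j\ge J$ use a single one-state PFA, whose error is at most $2\le2j/J$. The mixture of these automata has error at most $2\,\mathbb E|w|/J\le\varepsilon$.

For the lower bound, let $j=\lfloor J\rfloor-1$, which is at least $L$ for large $L$. Give weight $L/j$ to the distribution $D^*$ on $\Sigma^j$, and the remaining weight to the empty string. The expected length is $L$. A PFA within $\varepsilon$ of this mixture has overlap at least $L/j-\varepsilon/2\ge\varepsilon/(2J)$ with $D^*$. By the lower bound for $D^*$ proved in Section 4.2, it has $\Omega(q^{J/2}/J)$ states. ■

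## B Proof of Lemma 3

For $j\ge1$ we have $\min\{\varphi(E_C),d_j(C)\}\le\sum_{|v|\ge\ell+j}\min\{\varphi(E_C),x_v\}$. So we may treat each pair $(s',v)$ separately. Let $|v|=\ell+d$ and $z=\beta_{s'}(v)$.

Consider the bridges of $\mathcal B_i$ that end at $s'$ with the letter $\sigma$ and have $v$ as a tail. Their tags end in $\sigma v$, so by (T1) their masses $g_C$ total at most $q^{-|v|-1}$.

Let $y_\sigma$ be the largest $\beta_{s'}(v')$ over the strings $v'\ne v$ for which one of $\sigma v,\sigma v'$ is a suffix of the other. Every other tail of these bridges is such a string. Since $v'$ determines $\sigma$, we have $z+\sum_\sigma y_\sigma\le1$.

Put $t=\min\{\varphi(E_C),x_v\}$. If $y_\sigma\le\max\{z,1/3\}$, then (2) gives $t\le\varphi(z)$. Otherwise $z<1/2$, and if $t>0$ then (2) gives

$$3-2t\ge\frac1{E_C}\ge\frac tz+\frac{1-t}{y_\sigma}.$$

Since $1/y_\sigma<3$, this implies $t(1/z-1)\le3-1/y_\sigma$, that is, $t\le4\psi(z)\varphi(y_\sigma)$.

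We now sum these bounds over $\sigma$. If $z\le1/3$, the sum is at most $4\psi(z)$, because $\sum_\sigma\varphi(y_\sigma)\le1$. If $z>1/3$, at most one letter has $y_\sigma>z$, and it has $\varphi(y_\sigma)\le3/4$. The sum is then at most $(q+2)\psi(z)$. In both cases it is at most $2q\psi(z)$.

The pair $(s',v)$ therefore contributes at most

$$q^{-\ell-d}\psi(z)\Big(\theta_0+2\sum_{j=1}^d\theta_j\Big)\le q^{-\ell-d}\psi(z)\,\theta_0(1+d)\le\theta_0q^{-\ell}\psi(z).$$

Summing over the pairs gives $\theta_0q^{-\ell}\tau B_\ell=B_\ell/q$. ■

## C Proof of Lemma 4

Let $r<1$ be the probability of returning to $s$ by plain transitions. Cut each path at its first visit to $s$. A sample from $\mu_s$ then has the form $u^0x$, where $u^0$ is the first-visit prefix and $x$ is independent of it, with

$$\Pr(|x|=0)=1-r,\qquad\Pr(|x|=d)\le r(1-r)\quad(d\ge1).$$

Draw $v$ independently from $\nu$. Let $\ell_c$ be the total length on $c$, and put $p_c=\Pr((u^0,v)\in c)$ and $t_c=\Pr(|u^0|+|v|<\ell_c)$. Then

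$$P^0_c=(1-r)p_c,\qquad P_c\le(1-r)(p_c+rt_c).$$

If $p_c=0$ then $P_c\le1/4$, which proves the first assertion.

Put $G=1/(1-r)$, and note that $G>3r$. The term of $c$ is at most $\frac32-\frac12Q_c$, where $Q_c=(G-3rt_c)/p_c$. At most two sets have $P_c>1/3$.

If there is one, then $t_c\le1-p_c$ gives $Q_c\ge(G-3r)/p_c+3r\ge G\ge1$. Its term is therefore at most one.

If there are two, number them so that $\ell_1\le\ell_2$, and put $p=1-p_2$. Then $t_2\le p$ and $t_1\le p-p_1$. In particular $p_1\le p$, so $Q_1\ge(G-3rp)/p_1+3r\ge G/p$. Hence

$$Q_1+Q_2\ge\frac Gp+\frac{G-3rp}{1-p}=\frac{G-3rp^2}{p(1-p)}\ge4.$$

The last step holds because $4p-(4-3r)p^2\le4/(4-3r)\le G$. The two terms thus sum to at most $3-2=1$. ■
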